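# On the minimax rates in estimation at a point under multi-index constraint: the role of the noise distribution

Claude

*Autonomous unpublished manuscript*

**Résumé.** On étudie l'estimation ponctuelle en régression multi-index, lorsque les indices sont moins nombreux que les covariables ou que le lien est anisotrope. Sous une condition locale sur les covariables, on établit une borne inférieure pour toute loi du bruit. Elle est atteinte pour tout bruit log-concave connu si la densité des covariables est localement bornée et séparée de zéro. Le facteur logarithmique peut alors disparaître.

**Abstract.** We study pointwise estimation of a multi-index regression function with a Hölder link, when there are fewer indices than covariates or the link is anisotropic. Under a local upper bound on the design, we prove a minimax lower bound for every noise law. When the noise law is known and the design density is locally bounded above and away from zero, we prove two converses. First, the bound is the minimax rate for every log-concave noise. The logarithmic price of the unknown indices turns out to depend on the noise: it is paid in full for exponential noise, vanishes for uniform noise, and can be any intermediate power of the logarithm. Second, for arbitrary noise, the known logarithmic lower bound holds for infinitely many sample sizes if and only if the Fisher information is finite.

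**Keywords.** Nonparametric estimation, Multi-index model, Lower bounds, Minimax rate, Irregular noise.

## 1 Introduction

This paper determines how the noise distribution affects the best accuracy of estimation at a point under a multi-index constraint. We observe

$$Y_i=F(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $F(x)=f(\theta_1^\top x,\dots,\theta_m^\top x)$, $x\in\mathbb R^d$. Both the link $f$ and the unit vectors $\theta_k$ are unknown. For a class $\mathbb F$ of such functions, a point $t$ and $r\ge1$, the minimax risk is

$$\mathcal R_n=\inf_{\widetilde F}\sup_{F\in\mathbb F}\big(\mathbb E_F|\widetilde F(t)-F(t)|^r\big)^{1/r}.$$

Let the link have Hölder smoothness $(\beta_1,\dots,\beta_m)$ with constant $L$, and put

$$\phi_n=L^{1/(2\gamma+1)}\big[n^{-1}\ln n\big]^{\gamma/(2\gamma+1)},\qquad \gamma^{-1}=\sum_{k=1}^m\beta_k^{-1}.$$

Lepski and Serdyukova (2014) proved $\mathcal R_n\gtrsim\phi_n$ for $m=1$, with a matching estimator for $d=2$. Serdyukova (n.d.) stated this lower bound for several indices. Proofs are given by Serdyukova (2018) in Gaussian white noise and by Serdyukova (2026) in regression. The last paper leaves matching upper bounds for $m\ge2$ open. In white noise, upper bounds for related structural classes are due to Goldenshluger and Lepski (2008, 2009).

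These regression lower bounds all restrict the design globally, and all require the noise density to satisfy

$$\int p(y+u_1)p(y+u_2)p^{-1}(y)\,dy\le1+Q|u_1u_2|\quad\text{for small }u_1,u_2. \tag{2}$$

This excludes every bounded or one-sided noise. Lepski and Serdyukova (2014) note that their bound can fail without (2), but give no criterion. Irregular noise has been studied without index structure, for instance by Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014).

**Is the logarithm a property of the constraint?** The logarithm in $\phi_n$ is usually explained by the search through polynomially many directions. We show that the cost of this search depends on the noise. Condition (2) can be dropped, and the rate is then governed by a skewed Kullback–Leibler divergence. For a locally regular design and known log-concave noise, the resulting lower bound is attained. With uniform noise, not knowing the indices costs only a constant factor. We treat regression only, since the white noise model has no noise or design condition to relax.

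## 2 Main results

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$, and let $e_k$ be the coordinate vectors.

**Definition 1** *The class $\mathbb H_m(\boldsymbol\beta,L)$ consists of the functions $f:\mathbb R^m\to\mathbb R$ such that, for each $k$, the partial derivatives $D_k^lf$, $0\le l\le\lfloor\beta_k\rfloor$, are continuous and bounded by $L$, and*

$$|D_k^{\lfloor\beta_k\rfloor}f(z+\tau e_k)-D_k^{\lfloor\beta_k\rfloor}f(z)|\le L|\tau|^{\beta_k-\lfloor\beta_k\rfloor}\qquad\forall z,\tau.$$

**Definition 2** *The class $\mathbb F=\mathbb F_{m,d}(\boldsymbol\beta,L)$ consists of the functions $f(\Theta x)$, where $f\in\mathbb H_m(\boldsymbol\beta,L)$ and $\Theta$ is an $m\times d$ matrix with linearly independent unit rows.*

Throughout, $n\ge3$, $d\ge2$, and **either $m<d$, or $m=d$ and the $\beta_k$ are not all equal**. These are the two cases of Serdyukova (2026). All results also hold if the rows are required to be orthonormal.

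**Regression model.** In (1) the $X_i$ are i.i.d. with law $\mu$. The $\varepsilon_i$ are i.i.d. with a known law $P$ and independent of the $X_i$. Let $|A|$ denote Lebesgue measure and $B(t,\rho)$ a closed ball.

**Assumption 1** *There is $\bar g$ such that $\mu(B(t,\rho))\le\bar g\,|B(t,\rho)|$ for all $\rho>0$.*

This holds for every bounded design density. By the Hardy–Littlewood maximal inequality, it holds for an arbitrary design at Lebesgue-almost every $t$. The upper bounds need a stronger condition.

**Assumption 2** *On a ball $U=B(t,\rho_0)$, the design has a density with values in $[\underline g,\bar g]$, where $\underline g>0$.*

Let $P_u$ be the law of $\varepsilon_1+u$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, $H(u)=H(P_u,P)$ and $\bar H(\delta)=\sup_{|u|\le\delta}H(u)$. The Fisher information is $I=\int p'^2/p$ if $P$ has an absolutely continuous density $p$, and $I=\infty$ otherwise.

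**Definition 3** *Put*

$$D_n(u)=\mathrm{KL}\big(P_u\,\|\,(1-n^{-2})P+n^{-2}P_u\big),\qquad \mathcal K_n(\delta)=\min_{\pm}\sup_{0\le u\le\delta}D_n(\pm u),$$

$$\psi_n=\sup\big\{\delta>0:\ n(\delta/L)^{1/\gamma}\mathcal K_n(\delta)\le\ln n\big\}.$$

Unless stated otherwise, constants $c,C>0$ depend only on $d,\boldsymbol\beta,r$ and the constants in the design assumptions. In particular they do not depend on $n$, $L$ or $P$. The symbols $\asymp$ and $O$ refer to fixed $P$ and $L$.

**Theorem 1** *Under Assumption 1, for every noise law $P$ and all sufficiently large $n$,*

$$\mathcal R_n\ge c\,\psi_n .$$

**Theorem 2** *Under Assumption 2, if $P$ has a log-concave density, then $\mathcal R_n\le C\psi_n$ for all $n\ge3$. Hence $\psi_n$ is the minimax rate for every log-concave noise.*

**Theorem 3** *Let Assumption 2 hold.*

*(i) If $H^2(u)\asymp|u|^\alpha$ as $u\to0$, for some $\alpha\in(0,2]$, then $\mathcal R_n=O\big([n^{-1}\ln n]^{\gamma/(\alpha\gamma+1)}\big)$.*

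*(ii) For every noise law, including the case $I=\infty$,*

$$c\,I^{-\gamma/(2\gamma+1)}\le\limsup_{n\to\infty}\mathcal R_n/\phi_n\le C\,I^{-\gamma/(2\gamma+1)}.$$

To measure the price of the unknown indices, let $\mathcal R_n^0$ be the supremum over $\Theta$ of the minimax risk when $\Theta$ is known. As expected, it is governed by the Hellinger distance.

**Proposition 1** *Under the conditions of Theorem 2, $\mathcal R_n^0\asymp\psi_n^0:=\sup\{\delta>0:\ n(\delta/L)^{1/\gamma}\bar H^2(\delta)\le1\}$.*

**Corollary 1** *Under Assumption 2 the minimax rates are as follows, where $1\le\alpha<2$.*

| Noise | $\mathcal R_n$ | $\mathcal R_n^0$ |
|---|---|---|
| Gaussian, Laplace; Beta with both parameters above 2 | $(\ln n/n)^{\gamma/(2\gamma+1)}$ | $n^{-\gamma/(2\gamma+1)}$ |
| Beta$(2,\alpha')$, $\alpha'\ge2$ | $n^{-\gamma/(2\gamma+1)}$ | $(n\ln n)^{-\gamma/(2\gamma+1)}$ |
| Beta$(\alpha,\alpha')$, $\alpha'>\alpha$; exponential ($\alpha=1$) | $(\ln n/n)^{\gamma/(\alpha\gamma+1)}$ | $n^{-\gamma/(\alpha\gamma+1)}$ |
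| Beta$(\alpha,\alpha)$; uniform ($\alpha=1$) | $n^{-\gamma/(\alpha\gamma+1)}$ | $n^{-\gamma/(\alpha\gamma+1)}$ |

*Moreover, for each $a\in(0,1)$ there is a log-concave noise with $\mathcal R_n/\mathcal R_n^0\asymp(\ln n)^{(1-a)\gamma/(2\gamma+1)}$.*

**Remark 1** Condition (2) gives $D_n(u)\le\mathrm{KL}(P_u\|P)\le Qu^2$, so $\psi_n\ge Q^{-\gamma/(2\gamma+1)}\phi_n$ for large $n$. Thus Theorem 1 contains the earlier regression bounds. Under Assumption 2, Theorem 3(ii) shows that they are sharp for all $m$. Likewise, the rate in Theorem 3(i) is exact whenever $\mathrm{KL}(P_u\|P)=O(|u|^\alpha)$ on one side of zero.

**Remark 2** The $\limsup$ in Theorem 3(ii) cannot be replaced by $\liminf$. Section 3.7 gives a log-concave noise with $I<\infty$ and $\liminf\mathcal R_n/\phi_n=0$.

**Remark 3** With uniform noise, a single observation can refute an upward or a downward shift with certainty. False alarms can therefore be excluded in all directions at no cost. Missed detections still have constant probability, so a union bound over directions is unavailable. The main work in Theorem 2 is to avoid that union bound. Our estimators use $P,\boldsymbol\beta,L$ and the constants of Assumption 2, and we make no claim about computation.

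## 3 Proofs

Take $t=0$ and write $B_\rho=B(0,\rho)$. The integer part of $x$ is $[x]$.

Several devices are borrowed:

- the truncated second moment method (Ingster and Suslina, 2003);
- the robust statistic of Lemma 1 (Suresh, 2021), and selection by robust tests (Birgé, 2006);
- pairwise comparison of structures (Goldenshluger and Lepski, 2008);
- intersection of confidence intervals (Goldenshluger and Nemirovski, 1997).

Skewed divergences were used for asymmetric simple testing by Pensia, Jog and Loh (2024).

### 3.1 Divergences

Let $p,q$ be densities of $P,P_u$ with respect to a common measure, and let $\tilde p=(1-n^{-2})p+n^{-2}q$. Then $D_n(u)=\int\Phi$, where $\Phi=q\ln(q/\tilde p)-q+\tilde p$. The inequalities $(\sqrt x-1)^2\le x\ln x-x+1\le C(1+\ln_+x)(\sqrt x-1)^2$ give

$$\tfrac1{16}(\sqrt q-\sqrt p)^2\le\Phi\le C\big(1+\ln_+\min\{q/p,n^2\}\big)(\sqrt q-\sqrt p)^2. \tag{3}$$

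Hence $H^2(u)/16\le D_n(u)\le CH^2(u)\ln n$. Also $D_n(u)\le2\ln n$.

Since $H$ is even and subadditive, $\bar H(\delta)\ge H(1)/\lceil1/\delta\rceil$. Therefore $\psi_n=O(\phi_n)$ and $\psi_n^0\to0$. Monotonicity of $\mathcal K_n$ gives

$$n(\lambda\psi_n/L)^{1/\gamma}\mathcal K_n(\lambda\psi_n)\ \begin{cases}\le\lambda^{1/\gamma}\ln n,&\lambda<1,\\ \ge\lambda^{1/\gamma}\ln n,&\lambda>1.\end{cases} \tag{4}$$

**Lemma 1** *For densities $p,q$ let $\chi=(q-p)/(q+p)$, with arbitrary values in $[-1,1]$ where $p+q=0$. Put $\Delta=\int(q-p)^2/(q+p)\ge H^2(p,q)$. If $H^2(Q,p)\le\Delta/144$, then*

$$E_Q\chi\le-\Delta/4,\qquad E_Q\chi^2\le2\Delta,\qquad E_Qe^{\chi/16}\le1-\Delta/128 .$$

*Proof.* We have $E_q\chi=-E_p\chi=\Delta/2$ and $E_p\chi^2\le\Delta$. By the triangle inequality, $(E_Q\chi^2)^{1/2}\le\sqrt\Delta+H(Q,p)\le\frac{13}{12}\sqrt\Delta$. By Cauchy–Schwarz,

$$|E_Q\chi-E_p\chi|\le H(Q,p)\big[(E_Q\chi^2)^{1/2}+(E_p\chi^2)^{1/2}\big]\le\Delta/4 .$$

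Finally, use $e^x\le1+x+x^2$ for $|x|\le1$. ∎

### 3.2 Proof of Theorem 1

**Hypotheses.** Let $\delta=\lambda\psi_n$, with $\lambda<1$ to be chosen. By symmetry, assume the minimum in $\mathcal K:=\mathcal K_n(\delta)$ is attained by the plus sign.

Fix a smooth $\omega:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\omega(0)=1$. Put $h_k=(C_\omega\delta/L)^{1/\beta_k}$ and $v=\prod_{k\le m}h_k$. For a suitable $C_\omega$, all large $n$ and every $\Theta$ with orthonormal rows,

$$F_\Theta(x)=\delta\prod_{k\le m}\omega(\theta_k^\top x/h_k)$$

belongs to $\mathbb F$. It vanishes outside $S_\Theta=\{x:|\theta_k^\top x|\le h_k,\ k\le m\}$. By (4), $nv\mathcal K\le C\lambda^{1/\gamma}\ln n$.

Set $h_k=1$ for $m<k\le d$, and let $h_{\min},h_{\max}$ be the extremes of $h_1,\dots,h_d$. Our standing condition and $\psi_n=O(\phi_n)$ give $(h_{\min}/h_{\max})^{1/2}\le n^{-2a}$ for large $n$, with some $a=a(d,\boldsymbol\beta)\in(0,1)$.

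**Nearly disjoint supports.** Draw $\Theta$ from the Haar measure and let $\pi(x)=\Pr(x\in S_\Theta)$. This function is radial and nonincreasing, and

$$\int_{B_\rho}\pi\,dx=|S_\Theta\cap B_\rho|\le2^d\rho^{d-m}\prod_{k\le m}\min(h_k,\rho).$$

In particular, $\pi(x)\le Ch_{\min}/|x|$.

The level sets of $\pi$ are balls, and $\mu(B_\rho)\le\min(1,\bar g|B_\rho|)$. Integrating over levels gives $\int\pi\,d\mu\le Cv$, and also $\int_{B_\rho}\pi\,d\mu\le Cv\rho/h_{\max}$ for $\rho\le1$. Splitting at $\rho=(h_{\min}h_{\max})^{1/2}$, we obtain $\int\pi^2d\mu\le Cvn^{-2a}$.

Draw $M=\lceil n^a\rceil$ independent frames $\Theta_j$. Put $S_j=S_{\Theta_j}$ and $S_j'=S_j\setminus\bigcup_{i\ne j}S_i$. By Markov's inequality, some realization satisfies

$$M^{-1}\sum_j\mu(S_j)\le Cv,\qquad M^{-1}\sum_j\mu(S_j\setminus S_j')\le Cvn^{-a}.$$

Let $\mathbb P_0,\mathbb P_j,\mathbb P_j'$ be the sample laws for the functions $0$, $F_{\Theta_j}$ and $F_j'=F_{\Theta_j}1_{S_j'}$. By (3), $H^2(\mathbb P_j,\mathbb P_j')\le16n\mathcal K\mu(S_j\setminus S_j')$. Hence $M^{-1}\sum_j\mathrm{TV}(\mathbb P_j,\mathbb P_j')\to0$.

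**Truncation.** Let $Z_j$ be the likelihood ratio of $\mathbb P_j'$ to $\mathbb P_0$, set to $\infty$ on the singular part. Put $A_j=\{Z_j>\sqrt M\}$.

Let $\mathbb Q_j$ be the sample law under which $Y_i$, given $X_i$, has law $(1-n^{-2})P+n^{-2}P_{F_j'(X_i)}$. Then

$$\mathbb Q_j(A_j)\le\mathbb P_0(A_j)+n^{-1}\le2M^{-1/2},\qquad \mathrm{KL}(\mathbb P_j'\|\mathbb Q_j)\le n\mathcal K\mu(S_j).$$

Data processing gives $\mathbb P_j'(A_j)\ln(1/\mathbb Q_j(A_j))\le\mathrm{KL}(\mathbb P_j'\|\mathbb Q_j)+\ln2$. Thus $M^{-1}\sum_j\mathbb P_j'(A_j)\le1/4$ when $\lambda$ is small and $n$ is large.

The sets $S_j'$ are disjoint. So under $\mathbb P_0$, given the design, the variables $Z_j1_{A_j^c}$ are independent, with means at most $1$ and variances at most $\sqrt M$. Their average $\bar Z$ therefore satisfies

$$\mathbb E_0|\bar Z-1|\le M^{-1/4}+M^{-1}\sum_j\mathbb P_j'(A_j).$$

Since $M^{-1}\sum_j\mathbb P_j'\ge\bar Z\,\mathbb P_0$, we conclude that $\mathrm{TV}(\mathbb P_0,M^{-1}\sum_j\mathbb P_j)\le1/2$ for large $n$.

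Each $F_{\Theta_j}$ equals $\delta$ at $0$. So any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of the hypotheses, and $\mathcal R_n\ge\delta/8$. ∎

### 3.3 Shapes and cells

Fix $0<\delta\le L$ and put $\rho=\min(\rho_0/5,1)$. Let $\ell=1+\sum_k\lfloor\beta_k\rfloor$. From now on, *polynomial* means a polynomial of total degree less than $\ell$. These form a space of dimension $\nu\ge\ell$.

A *shape* is a parallelepiped $E=A[-1,1]^d$. Let $\mathcal F(E)$ be the set of $F\in\mathbb F$ that, on each translate of $2E$, are uniformly within $\delta$ of some polynomial. For shapes of equal volume, put $R(E,E')=\min\{R:E'\subset RE\}\ge1$.

**Lemma 2** *There is a family $\mathcal E$ of shapes in $B_\rho$, all of volume $v=c(\delta/L)^{1/\gamma}$, such that $\mathbb F=\bigcup_{E\in\mathcal E}\mathcal F(E)$. A suitable $E$ can be chosen knowing only $\Theta$. Moreover, for $E\in\mathcal E$ and $R\ge1$,*

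$$\#\{E'\in\mathcal E:R(E,E')\le R\}\le CR^{d^3},\qquad\#\mathcal E\le Cv^{-d^3}. \tag{5}$$

*Proof.* Call $E,E'$ similar if $E\subset2E'$ and $E'\subset2E$. Let $\mathcal E$ be a maximal family of pairwise nonsimilar shapes of volume $v$ in $B_\rho$.

If $E'=AB[-1,1]^d\subset RE$, then $|\det B|=1$. The entries of $B$ are at most $R$, and those of $B^{-1}$ are at most $CR^{d-1}$. Two such matrices within $cR^{1-d}$ of each other give similar shapes. This proves the first bound in (5). The second follows because $R(E,E')\le C/v$.

Let $h_k=c'(\delta/L)^{1/\beta_k}$. On a box with half-sides $h_k$, let $\Pi_k$ be Lagrange interpolation in the $k$th variable at $\lfloor\beta_k\rfloor+1$ equispaced nodes. Then $\|\Pi_k\|\le C$ and $\|f-\Pi_kf\|_\infty\le CLh_k^{\beta_k}$. Telescoping gives $\|f-\Pi_1\cdots\Pi_mf\|_\infty\le\delta$ for small $c'$.

So $F$ is within $\delta$ of a polynomial on every translate of $\mathcal C=\{x\in B_\rho:|\theta_k^\top x|\le h_k,\ k\le m\}$. Cut $B_{\rho/2}$ into at most $C/\prod h_k$ pieces on which each $\theta_k^\top x$ varies by at most $h_k$. Each piece has a translate inside $\mathcal C$, so $|\mathcal C|\ge c\prod h_k$.

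By John's theorem, if the constant in $v$ is small, there is a shape $E_0$ of volume $v$ with $4E_0\subset\mathcal C$. By maximality, some $E\in\mathcal E$ lies in $2E_0$, and then $F\in\mathcal F(E)$. ∎

The *cells* of $E=A[-1,1]^d$ are the sets $A(2z+[-1,1)^d)$, $z\in\mathbb Z^d$, that lie in $U$. They cover $B_{3\rho}$. The *central* cell corresponds to $z=0$. We use four elementary facts.

**(F1)** Let $\Delta_x^\ell$ be the finite difference of order $\ell$ with step $x$. If $F\in\mathcal F(E)$, $i\ge1$ is an integer and $x\in(i/\ell)E$, then $|\Delta_x^\ell F|\le(2i)^\ell\delta$. For $i=1$ this holds because $\Delta_x^\ell$ annihilates polynomials. In general, $\Delta_{x}^\ell$ is a sum of $i^\ell$ translates of $\Delta_{x/i}^\ell$.

**(F2)** If $x$ is uniform on $E/\ell$ and $1\le j\le\ell$, then $\Pr(y+jx\in A)\le\ell^d|A\cap(y+E)|/v$ for all $y$ and Borel $A$.

**(F3)** There is $b=b(d,\ell)$ with the following property. Cut a cell $S$ into $b^d$ congruent *subcells*. Then every polynomial $q$ satisfies $q\ge\|q\|_S/2$ throughout some subcell, or $q\le-\|q\|_S/2$ throughout some subcell. Here $\|\cdot\|_S$ is the uniform norm on $S$. This follows from affine invariance and equivalence of norms.

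**(F4)** Each $\mathcal F(E)$ has a finite $\delta$-net $\mathcal N(E)\subset\mathcal F(E)$ for $\|\cdot\|_U$, by Arzelà–Ascoli. The polynomials with $\|q\|_S\le2L$ have a $\delta$-net $\mathcal Q(S)$ of size at most $(CL/\delta)^\nu$. If $(\delta/L)^{1/\gamma}\ge1/n$, there are at most $n^C$ pairs $(S,q)$ with $q\in\mathcal Q(S)$, counting the cells of all shapes.

Finally, put

$$\sigma=\min\big\{b^{-d},\ [2(\nu+1)\ell^{d+1}(2^d+1)]^{-1}\big\}.$$

### 3.4 One-sided tests

The next lemma is the only place where log-concavity is used in the upper bounds.

**Lemma 3** *Let $P$ have a log-concave density. For every integer $J\ge1$ and $\eta>0$ there is $K_0=K_0(J,\eta)$ with the following property. If $N\mathcal K_n(\delta)\ge K_0\ln n$, there is a coordinatewise nondecreasing $\varphi:\mathbb R^N\to\{0,1\}$ such that $P_\delta^N(\varphi=1)\ge1-\eta$ and*

$$\big((1-\pi)P+\pi P_{u\delta}\big)^N(\varphi=1)\le n^{-J}+(C\pi u^2)^{J/3}$$

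*for all $\pi\in[0,1]$ and all integers $u\ge1$. The constant $C$ is absolute.*

*Proof.* For $w>0$ the ratio $p(\cdot-w)/p$ extends to a nondecreasing function $\Lambda_w:\mathbb R\to[0,\infty]$. Choose $w_0,w_1\in(0,\delta]$ with $D:=D_n(w_0)\ge\mathcal K_n(\delta)/2$ and $H^2(w_1)\ge\bar H^2(\delta)/2$. Define the nondecreasing functions

$$\chi_0=\ln\frac{\Lambda_{w_0}}{1-n^{-2}+n^{-2}\Lambda_{w_0}},\qquad\chi_1=\frac{\Lambda_{w_1}-1}{\Lambda_{w_1}+1}.$$

Let $\Delta$ be the quantity of Lemma 1 for $\chi_1$. By (3), $\Delta\ge\bar H^2(\delta)/2\ge cD/\ln n$.

Form $J$ disjoint blocks of size $N_0=[N/J]$; note that $N\ge K_0/2$. Set $\varphi=1$ when every block satisfies both $\sum\chi_0>N_0D/2$ and $\sum\chi_1>0$.

*Power.* Under $P_{w_0}$ we have $E\chi_0=D$, $Ee^{-\chi_0}\le1$ and $\chi_0\le2\ln n$. The inequality $x+e^{-x}-1\ge x^2/(2+x_+)$ then gives $E\chi_0^2\le(2+2\ln n)D$. Under $P_{w_1}$ we have $E\chi_1=\Delta/2$ and $E\chi_1^2\le\Delta$. By monotonicity and Chebyshev's inequality, a block fails under $P_\delta$ with probability at most $C\ln n/(N_0D)+C/(N_0\Delta)$. This is at most $\eta/J$ for large $K_0$.

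*Level.* Let $Q=(1-\pi)P+\pi P_{u\delta}$ and $\zeta=2\pi u^2$. Convexity of $H^2$ and subadditivity of $H$ give $H^2(Q,P)\le\zeta\Delta$.

By Jensen's inequality, $E_Pe^{\chi_0}\le1$. So under $Q$ the first block condition holds with probability at most

$$e^{-N_0D/2}+\mathrm{TV}(Q^{N_0},P^{N_0})\le(2n)^{-1}+\sqrt{\zeta N_0\Delta}.$$

If $\zeta\le1/144$, Lemma 1 bounds the probability of the second condition by $32/(N_0\Delta)$. Taking the smaller bound, a block passes with probability at most $(2n)^{-1}+6\zeta^{1/3}$. This last bound is trivial when $\zeta>1/144$. Raising it to the power $J$ completes the proof. ∎

### 3.5 Proofs of Theorem 2 and Proposition 1

**Proposition 2** *Under the conditions of Theorem 2 there are constants $K,C$ with the following property. If $\delta\le L$, $n'\le n$ and $n'(\delta/L)^{1/\gamma}\mathcal K_n(\delta)\ge K\ln n$, then some estimator $T$ based on $n'$ observations satisfies*

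$$\sup_{F\in\mathbb F}\mathbb P_F\{|T-F(0)|>C\delta\}\le1/4 .$$

*Proof.* We use four constants, chosen in this order: $J$ large, $R_0$ large, $\eta$ small, $K$ large. The hypothesis implies $n'\ge K/2$ and $(\delta/L)^{1/\gamma}\ge1/n$.

We work with two independent samples of Poisson$(n'/4)$ size. Their total size exceeds $n'$ with probability at most $2/n'$, and in that case we set $T=0$.

Let $N=[\underline g\sigma vn'/16]$, and take $\varphi$ from Lemma 3 with $\eta/2$ in place of $\eta$. For $B\subset U$ and a function $G$, write $\uparrow(B,G)$ for the following event: the sample has at least $N$ design points in $B$, and $\varphi=1$ on the first $N$ of the corresponding residuals $Y_i-G(X_i)$. Events on disjoint sets are independent. For fixed $B$ and $G$ we have three properties.

- **(T1)** If $|B|\ge\sigma v/2$ and $F\ge G+\delta$ on $B$, then $\uparrow(B,G)$ has probability at least $1-\eta$. Indeed, $B$ contains at least $2N$ points on average, and $N$ is large.
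- **(T2)** Suppose $F\le G+u\delta$ on $B$, and $F\le G$ outside a subset of $\mu(\cdot\,|B)$-measure $\pi$. Then $\uparrow(B,G)$ has probability at most $n^{-J}+(C\pi u^2)^{J/3}$.
- **(T3)** If $G'\le G$ on $B$, then $\uparrow(B,G)$ implies $\uparrow(B,G')$.

Define $\downarrow(B,G)$ by reflection. It has the reflected properties. Put $C_1=17\cdot2^\ell$.

**The estimator.**

*Stage 1 (first sample).* A cell *confirms* $G$ if $\uparrow(B,G-2\delta)$ and $\downarrow(B,G+2\delta)$ hold for each of its subcells $B$. A shape $E\in\mathcal E$ is a *candidate* if some $G\in\mathcal N(E)$ is confirmed by the central cell of $E$, and the union $\Gamma$ of the cells of $E$ confirming $G$ satisfies

$$|(y+E')\setminus\Gamma|\le\sigma v\qquad\text{for all }y\in2E,\ E'\in\mathcal E. \tag{6}$$

Let $G_E$ be the first such $G$, and let $\Gamma_E$ be the corresponding union.

*Stage 2 (second sample).* For a candidate $E'$, a cell $S$ of any shape and $q\in\mathcal Q(S)$, put

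$$B^\pm=\{x\in S\cap\Gamma_{E'}:\ \pm(q-G_{E'})(x)\ge13\delta\}.$$

Discard $E'$ if $\uparrow(B^+,G_{E'}+10\delta)$ or $\downarrow(B^-,G_{E'}-10\delta)$ holds for some pair $(S,q)$. The remaining candidates are *survivors*.

*Stage 3.* Take the first survivor $\hat E$ such that

$$|\{x\in E':|G_{\hat E}-G_{E'}|>5C_1\delta\}|\le2\sigma v\qquad\text{for every survivor }E'. \tag{7}$$

Set $T=G_{\hat E}(0)$, or $T=0$ if there is no such survivor. All choices are among finitely many objects, so $T$ is measurable.

**Analysis.** Fix $F$ and a shape $E\in\mathcal E$ with $F\in\mathcal F(E)$. Call the cells of $E$ *rows*. For $E'\in\mathcal E$ write $R=R(E,E')$, and put

$$s=s(E')=\begin{cases}0,&R<R_0,\\ [R^{1/(4\ell+2)}],&R\ge R_0.\end{cases}$$

Choose $e\in E'$ on the boundary of $RE$. If $V$ is a translate of $jE$, then for every $y$ the set $\{\tau:y+\tau e\in V\}$ has length at most $2j/R$. Since $E'-\tau e\subset2E'$ for $0\le\tau\le1$, it follows that

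$$|V\cap E'|\le\int_{2E'}\int_0^11_V(y+\tau e)\,d\tau\,dy\le2^{d+1}jv/R. \tag{8}$$

We take $R_0$ so large that $5\ell^2s\le R$, and that any $s$ translates of $2E$ cover at most $\sigma v$ of $E'$.

*Step 1: the true shape survives.* Take $G^*\in\mathcal N(E)$ within $\delta$ of $F$. By (T1), the rows fail to confirm $G^*$ independently, each with probability at most $\eta'=2b^d\eta$. Let $\xi_S$ be the indicators of failure.

For all $y\in2E$, the left side of (6) is at most $v\sum_Sw_S\xi_S$, where $w_S=|E'\cap(S+2E)|/v$. Here $\sum_Sw_S\le3^d$, and $w_S\le w:=C/R$ by (8). Apply Markov's inequality to $\exp\{w^{-1}\ln(1/\eta')\sum_Sw_S\xi_S\}$. This gives

$$\Pr\Big(\sum_Sw_S\xi_S>\sigma\Big)\le\exp\big\{-(\sigma\ln(1/\eta')-3^d)/w\big\}.$$

By (5), the sum of these bounds over $E'$ tends to zero as $\eta\to0$, uniformly in the other quantities. So $E$ is a candidate except with small probability.

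By (T2), outside an event of probability $n^{C-J}$, neither $\uparrow(B,F)$ nor $\downarrow(B,F)$ holds in the first sample for any subcell $B$ of any row. Suppose then that a row $S$ confirms some $G\in\mathcal F(E)$. On $S$, the difference $G-F$ is within $2\delta$ of a polynomial $q$. If $\|q\|_S\ge8\delta$, then (F3) and (T3) would produce one of the excluded events. Consequently

$$|G_E-F|\le10\delta\quad\text{on }\Gamma_E. \tag{9}$$

Given (9), properties (T2) and (F4) show that Stage 2 discards $E$ with probability at most $n^{C-J}$.

*Step 2: survivors have few exceptional rows.* For a candidate $E'$, call a row $S$ *exceptional* if

$$|\{x\in S\cap\Gamma_{E'}:|F-G_{E'}|>15\delta\}|>\sigma v .$$

Take $q\in\mathcal Q(S)$ within $2\delta$ of $F$. Then one of the sets $B^\pm$ has volume at least $\sigma v/2$, and $\pm(F-G_{E'})\ge11\delta$ on it. By (T1), given the first sample, each exceptional row discards $E'$ with probability at least $1-\eta$, independently of the other rows.

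Hence the probability that some $E'$ survives with more than $s(E')$ exceptional rows is at most $\sum_{E'}\eta^{s(E')+1}$. By (5), this tends to zero uniformly as $\eta\to0$. We exclude this event.

For a survivor $E'$, let $Z$ be the union of the closures of $S+E$ over its exceptional rows $S$. It consists of at most $s$ translates of $2E$. If $y\in2E'\setminus Z$, then $y+E$ is covered by $2^d$ rows, none of them exceptional. Together with (6) for the candidate $E'$, this gives

$$|\{x\in y+E:|F-G_{E'}|>15\delta\}|\le(2^d+1)\sigma v\qquad\text{for }y\in2E'\setminus Z. \tag{10}$$

*Step 3: $F$ is nearly polynomial on surviving shapes.* Call $E'$ *flat* if there are a polynomial $Q$ and a union $Z_0$ of at most $s$ translates of $2E$ such that

$$|F-Q|\le C_1\delta\quad\text{on }2E'\setminus Z_0. \tag{11}$$

This property does not depend on the data. We claim that every survivor is flat.

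Take any $y_0,\dots,y_\nu\in2E'\setminus Z$. By (10), (F2) and the choice of $\sigma$, there is $x\in E/\ell$ such that $|F-G_{E'}|\le15\delta$ at all the points $y_i+jx$, $1\le j\le\ell$. With $c_j=(-1)^{j+1}\binom\ell j$, fact (F1) gives

$$\Big|F(y_i)-\sum_{j=1}^\ell c_jG_{E'}(y_i+jx)\Big|\le16\cdot2^\ell\delta,\qquad i=0,\dots,\nu .$$

Since $G_{E'}\in\mathcal F(E')$, the function $\sum_jc_jG_{E'}(\cdot+jx)$ is within $2^\ell\delta$ of a polynomial on $2E'$. So any $\nu+1$ of the convex constraints $|F(y)-Q(y)|\le C_1\delta$, $y\in2E'\setminus Z$, have a common solution $Q$.

By Helly's theorem they all have one. The required compactness holds after factoring out the polynomials that vanish on $2E'\setminus Z$. This proves the claim.

*Step 4: flat shapes confirm no wrong fit.* For each flat $E'$, fix a nonrandom pair $(Q,Z_0)$ satisfying (11).

Suppose $s\ge1$ and $y\in E'$. The set of $\tau>0$ for which some $y+j\tau e$, $1\le j\le\ell$, lies in $Z_0$ has measure at most $4\ell s/R$. Choose $\tau\in(0,5\ell s/R]$ outside this set. The points $y+j\tau e$ then lie in $2E'\setminus Z_0$, and $\tau e\in5\ell sE$. Applying (F1) to $\Delta_{\tau e}^\ell(F-Q)(y)=\Delta_{\tau e}^\ell F(y)$, we obtain

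$$|F-Q|\le Cs^\ell\delta\quad\text{on all of }E'.$$

Let $B$ be a subcell of the central cell of $E'$. By (8) and Assumption 2, $\mu(Z_0\,|B)\le Cs/R$. So (T2) applies to $\uparrow(B,Q+C_1\delta)$ and to $\downarrow(B,Q-C_1\delta)$, with

$$\pi u^2\le Cs^{2\ell+1}/R\le CR^{-1/2}.$$

If $s=0$, it applies with $\pi=0$. The probability that any of these events occurs in the first sample, for any flat $E'$, is therefore at most

$$n^{C-J}+C^J\sum_{E':\,R\ge R_0}R^{-J/6}.$$

By (5), this is small when $J\ge6(d^3+1)$ is large and then $R_0$ is large. We exclude these events.

For a survivor $E'$, the central cell confirms $G_{E'}$, and on that cell $G_{E'}-Q$ is within $\delta$ of a polynomial. By (F3) and (T3), this polynomial has norm less than $2(C_1+3)\delta$. With (11), we get

$$|G_{E'}-F|\le4C_1\delta\quad\text{on }E'\setminus Z_0,\qquad\text{for every survivor }E'. \tag{12}$$

With the constants chosen in the stated order, all the excluded events together have probability at most $1/4$.

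*Step 5: conclusion.* By (6) with $y=0$, (9) and (12), the true shape $E$ satisfies (7). So $\hat E$ exists. Put $G=G_{\hat E}$, and let $Z,Z_0$ be the sets attached to $\hat E$.

Apply (7) with $E'=E$, together with (9) on the central row. This shows that $|G-F|\le6C_1\delta$ on $E$ outside a set of volume $2\sigma v$.

By (F2), choose $y\in\hat E/\ell$ with $iy\notin Z\cup Z_0$ for $1\le i\le\ell$. Then (12) controls $G-F$ at these points. By (F2), (10) and the preceding bound on $E$, choose $x\in E/\ell$ such that

$$|G-F|(iy+jx)\le6C_1\delta\qquad\text{for }0\le i\le\ell,\ 1\le j\le\ell .$$

Fact (F1), applied to $F$ with step $x$ and to $G$ with step $y$, gives

$$|\Delta_x^\ell\Delta_y^\ell(G-F)(0)|\le2\cdot4^\ell\delta. \tag{13}$$

We have bounded every term of this difference except $\pm(G-F)(0)$. Hence $|G(0)-F(0)|\le4^\ell(2+6C_1)\delta$. ∎

**Proof of Theorem 2.** Let $\delta_j=2^j\lambda\psi_n$ and $b_j=\lceil8(r+1)(j+1)\rceil$ for $j\ge0$. Choose $\lambda>1$ so that $(2^j\lambda)^{1/\gamma}\ge2Kb_j$ for all $j$. Let $j^*$ be the first index with $\delta_j>L$.

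For $j<j^*$, (4) allows us to apply Proposition 2 at scale $\delta_j$ to each of $b_j$ disjoint subsamples of size $[n/b_j]$. Let $T_j$ be the median of the resulting estimates. By Hoeffding's inequality, $\mathcal I_j=[T_j-C\delta_j,T_j+C\delta_j]$ misses $F(0)$ with probability at most $e^{-(r+1)j}$. Put $\mathcal I_{j^*}=[-L,L]$.

Take the smallest $j$ for which $\bigcap_{i=j}^{j^*}\mathcal I_i$ is nonempty, and output the midpoint of this intersection. If all $\mathcal I_i$ with $i\ge j$ contain $F(0)$, the error is at most $2C\delta_j$. Summing over $j$ bounds the risk by $C\psi_n$. The Poisson randomization is removed by averaging, since the loss is convex. ∎

**Proof of Proposition 1.** For the lower bound, use the functions of Section 3.2 with $\delta=\lambda\psi_n^0$. Some $\Theta$ has $\mu(S_\Theta)\le Cv$. Then $H^2(\mathbb P_{F_\Theta},\mathbb P_0)\le Cnv\bar H^2(\delta)\le1/4$ for small $\lambda$, and the two-point bound applies.

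For the upper bound, $\Theta$ determines a suitable shape $E$. Replace $\varphi$ by the single test $\sum\chi_1>0$, whose two error probabilities are at most $C/(N\bar H^2(\delta))$. Output $G(0)$ for the first $G\in\mathcal N(E)$ confirmed by the central cell.

Only $O(b^d)$ tests enter the analysis. So if $n'(\delta/L)^{1/\gamma}\bar H^2(\delta)$ exceeds a large constant, the argument for (9) gives an error of at most $10\delta$ with probability at least $3/4$. Conclude as in the proof of Theorem 2. ∎

### 3.6 Proof of Theorem 3

**Part (i).** Suppose $c_1|u|^\alpha\le H^2(u)\le\Lambda c_1|u|^\alpha$ near zero. Put $\kappa=(144\Lambda)^{1/\alpha}$, and define $\delta$ by

$$nc_1\delta^\alpha(\delta/L)^{1/\gamma}=K\ln n .$$

The Kolmogorov distance between $P_u$ and $P$ is positive and nondecreasing in $|u|>0$, so $H$ is bounded below away from the origin. Hence, for small $z$,

$$|u|\le z,\ |u'|\ge\kappa z\quad\Longrightarrow\quad H^2(u')\ge\max\{144H^2(u),\ c_1z^\alpha\}.$$

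*A selection rule.* Let $z\ge\delta$ be small. Consider a fixed family of at most $n^C$ functions on a set $W\subset U$, containing a member $G^*$ with $\|F-G^*\|_W\le z$.

Call $G,G'$ *separated* if $B=\{x\in W:|G-G'|\ge\kappa z\}$ has volume at least $\sigma v$. For such a pair, use half of the sample to sum, over $X_i\in B$, the statistic of Lemma 1 for $(P_{G(X_i)},P_{G'(X_i)})$ at $Y_i$. Take this statistic to be $0$ where both densities vanish. Say that $G$ *beats* $G'$ if the sum is negative. Two functions cannot beat each other.

By the exponential bound in Lemma 1, $G^*$ fails to beat a given separated rival with probability at most

$$(1-\underline g\sigma vc_1\delta^\alpha/128)^{[n/2]}\le n^{-cK}.$$

Select a member that beats all its separated rivals, or any member if there is none. With probability at least $1-n^{C-cK}$, the selected member is not separated from $G^*$.

*The estimator.* On the first half of the sample, apply the rule to $\mathcal Q(S)$ on every cell $S$, with $z=2\delta$, and call the result $\hat q_S$. For each shape $E$, let $G_E\in\mathcal N(E)$ minimize $\max_S\|G-\hat q_S\|_S$ over the cells of $E$. On the second half, apply the rule to $\{G_E:E\in\mathcal E\}$, with $W=B_{3\rho}$ and $z=13\kappa\delta$. Call the result $G_{\hat E}$, and output $G_{\hat E}(0)$.

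Let $F\in\mathcal F(E)$. The following statements hold outside an event of probability $n^{C-cK}$. By (F3), $\|\hat q_S-F\|_S\le6\kappa\delta$ on all cells of $E$. Hence $\|G_E-F\|_W\le13\kappa\delta$, and so $G_{\hat E}$ is not separated from $G_E$.

By (F2), there are then $x\in E/\ell$ and $y\in\hat E/\ell$ such that $|G_{\hat E}-G_E|\le13\kappa^2\delta$ at all the points $iy+jx$ with $0\le i,j\le\ell$ and $(i,j)\ne(0,0)$. As in (13), we obtain $|G_{\hat E}(0)-F(0)|\le C\kappa^2\delta$.

The error never exceeds $2L$, and $\delta/L\ge n^{-\gamma}$ for large $n$. Taking $K$ large therefore gives

$$\mathcal R_n\le C\kappa^2L\,\big[\ln n/(c_1L^\alpha n)\big]^{\gamma/(\alpha\gamma+1)}\quad\text{for large }n. \tag{14}$$

**Part (ii), upper bound.** If $I<\infty$, then $\xi=\sqrt p$ has a derivative in $L_2$ with $\|\xi'\|_2^2=I/4$. Thus $H^2(u)\le Iu^2/4$ and $H^2(u)\sim Iu^2/4$ as $u\to0$. Apply (14) with $\alpha=2$, $c_1=I/8$ and $\Lambda=2$.

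If $I=\infty$, add independent $\mathcal N(0,\tau^2)$ variables to the responses. The new noise has finite Fisher information. That information tends to infinity as $\tau\to0$, because Fisher information is weakly lower semicontinuous (Huber, 1981, Section 4.4). Hence $\limsup\mathcal R_n/\phi_n=0$.

**Part (ii), lower bound.** Let $I<\infty$ and put

$$W(y)=\sup_{u\ne0}\frac{|\xi(y+u)-\xi(y)|}{|u|\,\xi(y)}.$$

The Hardy–Littlewood maximal inequality gives $\int W^2dP\le CI$. For $q=p(\cdot-u)$,

$$\int_{\{q>4p\}}q=P\{y:p(y)>4p(y+u)\}\le P\{W>1/(2|u|)\}.$$

Splitting the integral of (3) at $q=4p$ yields

$$\mathcal K_n(\delta)\le CI\delta^2+C\,P\{W>1/(2\delta)\}\ln n. \tag{15}$$

Since $\int_1^\infty xP\{W>x\}\,dx<\infty$, we have $\liminf_{x\to\infty}x^2\ln x\,P\{W>x\}=0$.

Let $\delta_n=cI^{-\gamma/(2\gamma+1)}\phi_n$. Then $\delta_{n+1}/\delta_n\to1$ and $\ln(1/\delta_n)\asymp\ln n$. So along a subsequence, the last term of (15) at $\delta=\delta_n$ is $o(\delta_n^2)$. For small $c$ this gives $\psi_n\ge\delta_n$ along that subsequence, and Theorem 1 concludes the proof. ∎

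### 3.7 Proofs of Corollary 1 and Remark 2

For Gaussian and Laplace noise, $H^2(u)$ and $\mathrm{KL}(P_u\|P)$ are both of order $u^2$. For exponential noise, both are of order $u$ when $u>0$. In these cases $\mathcal K_n\asymp\bar H^2$ near zero, and the rates follow.

The remaining examples are log-concave densities on $(0,1)$. They are the Beta densities with parameters at least $1$, and

$$p(y)\propto\bar y\exp\{(\ln(e/\bar y))^a\},\qquad\bar y=\min(y,1-y). \tag{16}$$

Put $\tau_0(u)=P((0,u))$ and $\tau_1(u)=P((1-u,1))$. These satisfy $\tau_i(2u)\le C\tau_i(u)$, with a constant depending on $p$. For small $u>0$,

$$H^2(u)\asymp\tau_0(u)+\tau_1(u)+u^2\Big(1+\int_u^{1-u}p'^2/p\Big).$$

For the upper bound, use Cauchy–Schwarz on $(2u,1-u)$ and bound the rest by the edge masses. For the lower bound, the parts where the supports do not overlap give $\tau_0+\tau_1$, and the Kolmogorov distance gives $u^2$. The mean value theorem gives the integral. Indeed, near an endpoint where $p$ vanishes, $(\sqrt p)'$ keeps its sign and changes by a bounded factor when the distance to the endpoint doubles.

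Next, $p(y-u)/p(y)\le p(1-2u)/p(1-u)$ is bounded for $y\le1-u$, while $\Phi\ge q\ln n$ for $y>1$. So (3) gives $D_n(u)\asymp H^2(u)+\tau_1(u)\ln n$. The same argument applies to negative shifts, and therefore

$$\mathcal K_n(\delta)\asymp H^2(\delta)+\min\{\tau_0(\delta),\tau_1(\delta)\}\ln n .$$

For Beta$(\alpha,\alpha')$ with $\alpha\le\alpha'$, the minimum is of order $\delta^{\alpha'}$. The term $H^2(\delta)$ is of order $\delta^\alpha$, $\delta^2\ln(1/\delta)$ or $\delta^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Solving for $\psi_n$ and $\psi_n^0$ gives the table.

For (16), write $z=\ln(1/\delta)$. Then $\tau_i(\delta)\asymp\delta^2e^{z^a}$ and $H^2(\delta)\asymp\delta^2z^{1-a}e^{z^a}$. Thus $\mathcal K_n(\delta)\asymp H^2(\delta)(\ln n)^a$ when $z\asymp\ln n$. The factor $z^{1-a}e^{z^a}$ changes by $1+o(1)$ when $\delta$ is multiplied by a power of $\ln n$. Hence $\psi_n/\psi_n^0\asymp(\ln n)^{(1-a)\gamma/(2\gamma+1)}$. ∎

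For Remark 2, let $s_j=\exp(-8^j)$ and define the concave function

$$V(s)=\sum_{j\ge1}2^{-j}\sqrt{s_j}\,\min\{1,\ s/s_j,\ (1-s)/s_j\}^{2/3},\qquad0<s<1 .$$

Let $P$ have quantile function $y(s)=\int_0^s1/V$. Then $p(y(s))=V(s)$ and $(\ln p)'(y(s))=V'(s)$. So $p$ is log-concave, and $I=\int V'^2<\infty$ by Minkowski's inequality.

We have $y(s_j)\le u_j:=3\cdot2^j\sqrt{s_j}$. By symmetry, both end intervals of length $u_j$ have mass at least $s_j$, and so $\mathcal K_n(u_j)\ge s_j\ln n$.

Take $n_j=\lceil2(L/u_j)^{1/\gamma}/s_j\rceil$. Then $\psi_{n_j}\le u_j$, while $n_ju_j^{2+1/\gamma}\asymp4^j$ and $\ln n_j\asymp8^j$. Hence $\psi_{n_j}/\phi_{n_j}\to0$, and Theorem 2 applies. ∎

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

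Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143**, 41–71.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15**, 614–633.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**, 1970–2002.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1–28.

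Pensia, A., Jog, V. and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.

Serdyukova, N. (n.d.). On the lower bounds for the rates of convergence in estimation at a point under multi-index constraint. Conference note.

Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* **138**, 183–189.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *Proc. AISTATS*; arXiv:2011.01848.
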